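# Covering beats partitioning when the number of low-diameter clusters is fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-club is a vertex subset that induces a subgraph of diameter at most $s$. When $s$ is fixed and the number of clubs is minimized, covering and partitioning have the same approximation exponents. We show that the two problems separate when the number $k\ge2$ of clusters is fixed and the diameter is minimized. For unweighted graphs, the classical guarantee in this setting is diameter $2s$. If a graph can be *covered* by $k$ $s$-clubs, we find in polynomial time a cover by $k$ clubs of diameter at most $(2-\varepsilon_k)s+1$, where $\varepsilon_k=2/(3\cdot5^{k-2}+1)$. In contrast, if it can be *partitioned* into $k$ $s$-clubs, then finding a partition into $k$ clubs of diameter at most $2s-2$ is NP-hard, for every $k,s\ge2$. For $s$-cliques, whose distances are measured in the whole graph, we achieve diameter $(2-\frac1{k-1}+\eta)s+1$ for every fixed $\eta>0$. Unless P = NP, the ratio $2-\frac1{k-1}$ is optimal for $k=3$ and $k=4$, and its distance from 2 is optimal within a factor $O(\log k)$ for all larger $k$.

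**Key words:** approximation algorithm, hardness of approximation, $s$-club, $s$-clique, covering, partitioning, min-max diameter clustering

## 1. Introduction

In many clustering applications, the number of clusters is decided in advance. A network may have a budget for a few coordinators, or an organization may be splitting in two. The task is then to make the clusters as tight as possible.

Tightness can be measured in two ways. A vertex subset $S$ of a graph $G=(V,E)$ is an *$s$-club* if $G[S]$ has diameter at most $s$. It is an *$s$-clique* if its vertices are pairwise within distance $s$ in $G$. We write $\overline{\mathrm{cl}}_s(G)$ for the fewest $s$-clubs that cover $V$ and $\mathrm{cl}_s(G)$ for the fewest that partition it. Subsets of $s$-cliques are $s$-cliques, so for them covering and partitioning coincide.

Zhang et al. study $\overline{\mathrm{cl}}_s$ and $\mathrm{cl}_s$ for fixed $s$, and the two behave alike throughout their work. Both have approximation exponent $1/2$ for even $s$ and $1$ for odd $s$. Their heuristics turn covers into partitions at no cost, and the two optima agree on every benchmark instance for which both are reported. Their opening example, the karate network, splits into just two 3-clubs. This suggests a question.

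> Suppose that a graph is covered by, or partitioned into, $k$ $s$-clubs, where $k$ is fixed. How small a diameter can be reached in polynomial time with $k$ clusters, and does it matter whether they must be disjoint?

Diameter $2s$ is always easy to reach. For $s=1$ and $k\ge3$, anything better would solve graph coloring. The informative quantity is therefore the ratio for large $s$. Call $\rho$ *achievable* for one of these problems if a polynomial-time algorithm returns at most $k$ clusters of diameter at most $\rho s+O(1)$ whenever at most $k$ clusters of diameter $s$ suffice. Here $s$ is part of the input, and the additive constant may depend on $k$ and $\rho$. The *threshold* of the problem is the infimum of its achievable ratios.

Table 1 gives our results. Disjointness does matter: the threshold for covering is below 2 for every $k$, while the threshold for partitioning is exactly 2 for every $k\ge2$.

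**Table 1. Thresholds for $k$ clusters in unweighted graphs. Lower bounds above 1 assume P ≠ NP.**

| Problem | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $s$-cliques | $1$ | $\frac32$ | $\frac53$ | $\left[2-O(\frac{\log k}{k}),\ 2-\frac1{k-1}\right]$ |
| $s$-club covering | $\le\frac32$ | $[\frac32,\frac{15}8]$ | $[\frac53,\frac{75}{38}]$ | $\left[2-O(\frac{\log k}{k}),\ 2-\frac{2}{3\cdot5^{k-2}+1}\right]$ |
| $s$-club partitioning | $2$ | $2$ | $2$ | $2$ |

Both algorithms exploit the fact that the interior vertices of a shortest path must themselves be clustered. For covering, either every club contains a ball, from which a slightly wider club can be recovered, or some club can be absorbed by the others. For $s$-cliques, the relevant short paths are forced to visit all $k$ classes, which leaves a coloring problem that can be solved by propagation. Both hardness proofs use one auxiliary graph whose vertices are sparse integer vectors.

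**Outline.** Section 2 reviews earlier work. Section 3 gives the algorithms, and Section 4 gives the hardness results. Section 5 lists the gaps that remain.

## 2. Background and Literature Review

Graphs are simple, undirected and unweighted, and $n=|V|$. Distances are taken in $G$ unless a subscript says otherwise. The ball $B(u,\beta)$ consists of the vertices within distance $\beta$ of $u$, and $B(S,\beta)$ is the union of these balls over $u\in S$.

### 2.1. The factor of two

The following bound comes from the method of Gonzalez (1985) and Hochbaum and Shmoys (1986).

**LEMMA 1.** *If $G$ can be covered by $k$ $s$-cliques, then a partition into at most $k$ $2s$-clubs can be found in polynomial time.*

*Proof of Lemma 1.* Take a maximal set $I$ of vertices with pairwise distances greater than $s$. Then $|I|\le k$. A breadth-first search started simultaneously from $I$ partitions $V$ into $|I|$ trees of depth at most $s$. □

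In general metric spaces this factor is optimal for $k\ge3$ at every scale, unless P = NP, because coloring can be encoded with the distances $s$ and $2s$. Fleischmann et al. (2023) study fixed $k$ in geometric spaces.

### 2.2. Approximation algorithms and hardness

Dondi et al. (2019) prove that covering with two 3-clubs, or with three 2-clubs, is NP-complete. They also give a graph with $\overline{\mathrm{cl}}_2=2$ and $\mathrm{cl}_2>2$. Monti and Sinaimeri (2024) prove that partitioning a bipartite graph into $k$ $s$-clubs is NP-complete for fixed $k\ge2$ and fixed odd $s\ge3$ or even $s\ge8$. These statements concern the exact diameter and give no lower bound above 1 on our thresholds.

The closest algorithmic work is by Jin et al. (2025), who beat the factor 2 for $k$-center in unweighted graphs by allowing a constant additive error. We adopt this form of guarantee. Their arguments also gain distance by walking along shortest paths, and their reductions also spend extra clusters on auxiliary vertices. However, $k$-center can be solved exactly in time $n^{k+O(1)}$, so their question concerns running time. Even an exact $k$-center solution guarantees only diameter $2s$, since a club's radius can equal its diameter. We know of no earlier ratio below 2 for club covering with $k\ge2$ or for $s$-cliques with $k\ge3$.

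### 2.3. Source problems for the reductions

In *set splitting*, we are given a family $\mathcal C$ of subsets of a set $Z$ and must partition $Z$ into two parts that each meet every member of $\mathcal C$. This problem is NP-complete (Lovász 1973).

Call a pair $(q,k)$ *hard* if it is NP-hard to distinguish $q$-colorable graphs from graphs that are not $k$-colorable. The pair $(3,3)$ is hard, and so is $(3,4)$ (Khanna et al. 2000). Wrochna and Živný (2020) prove that $(q,k)$ is hard whenever $4\le q\le k<\binom q{\lfloor q/2\rfloor}$.

## 3. Approximation Algorithms

### 3.1. Algorithm for covering with $s$-clubs

Fix a vertex $u$ and integers $0\le\beta\le D$, and let $U=B(u,\beta)$. Call a set $T\supseteq U$ *anchored* if $\mathrm{dist}_{G[T]}(a,b)\le D$ for all $a\in U$ and $b\in T$. A union of anchored sets is anchored. Let $T(u,\beta,D)$ be the largest anchored set, or $\emptyset$ if none exists.

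**LEMMA 2.** *The set $T(u,\beta,D)$ can be computed in polynomial time. It contains every $D$-club that contains $B(u,\beta)$. If nonempty, it is a $(2D-\beta)$-club.*

*Proof of Lemma 2.* Start with $T=V$ and repeatedly delete a vertex that is at distance more than $D$ in $G[T]$ from some vertex of $U$. Return $\emptyset$ if a vertex of $U$ is deleted. No vertex of an anchored set is ever deleted, so this computes the largest one. The second statement holds because a $D$-club containing $U$ is anchored.

Now let $b,b'\in T(u,\beta,D)=:T$. There is a path of length at most $D$ from $b$ to $u$ in $G[T]$, and its last $\beta$ steps lie in $U$. So $b$ reaches some $a\in U$ within $D-\beta$ steps in $G[T]$, and $a$ reaches $b'$ within $D$ more. □

Algorithm 1 tries these sets at $k-1$ scales.

---
**Algorithm 1** Cover-With-Few-Clubs$(G,s,k)$

1. $g\leftarrow\lfloor 2s/(3\cdot5^{k-2}+1)\rfloor$ and $t\leftarrow2s-g$
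2. **if** $\mathrm{diam}(G)\le t$ **then return** $\{V\}$
3. **for** $j=0,1,\dots,k-2$ **do**
4. &emsp; $\beta_j\leftarrow5^jg$ and $D_j\leftarrow s+(\beta_j-g)/2$
5. &emsp; compute $T(u,\beta_j,D_j)$ for every $u\in V$
6. &emsp; **if** at most $k$ of these sets cover $V$ **then return** them
---

**THEOREM 1.** *Let $k\ge2$. If $\overline{\mathrm{cl}}_s(G)\le k$, then Algorithm 1 returns, in time $n^{k+O(1)}$, a cover by at most $k$ $t$-clubs, where*
$$t=2s-\left\lfloor\frac{2s}{3\cdot5^{k-2}+1}\right\rfloor .$$

*Proof of Theorem 1.* The parameters satisfy $D_0=s$ and
$$2D_j-\beta_j=t,\qquad D_{j+1}=D_j+2\beta_j .$$
For $j\le k-2$, the choice of $g$ gives $3\beta_j\le t$. Hence
$$t-D_j=D_j-\beta_j=(t-\beta_j)/2\ge\beta_j. \tag{1}$$
By Lemma 2, every nonempty set computed in line 5 is a $t$-club. It remains to show that line 6 succeeds for some $j$ when $\mathrm{diam}(G)>t$.

Choose the largest $j\in\{0,\dots,k-2\}$ for which $V$ can be covered by at most $k-j$ $D_j$-clubs. The value $j=0$ qualifies. Let $\mathcal S$ be such a cover. We claim that every club in $\mathcal S$ contains a ball of radius $\beta_j$.

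First let $j<k-2$, and suppose that $S\in\mathcal S$ contains no such ball. Then every vertex is within $\beta_j$ of a vertex outside $S$, which belongs to another club. So the sets $B(S',\beta_j)$, for $S'\in\mathcal S\setminus\{S\}$, cover $V$. Each is a club of diameter at most $D_j+2\beta_j=D_{j+1}$, contradicting the choice of $j$.

Now let $j=k-2$. Take $u,v$ with $\mathrm{dist}(u,v)>t\ge D_j$. Then $\mathcal S=\{S,S'\}$ with $u\in S$ and $v\in S'$. By (1), every vertex of $S'$ is more than $t-D_j\ge\beta_j$ away from $u$. Thus $B(u,\beta_j)\subseteq S$, and likewise $B(v,\beta_j)\subseteq S'$.

By the claim and Lemma 2, each club of $\mathcal S$ lies in some $T(u,\beta_j,D_j)$. Line 6 finds a cover by trying all choices of at most $k$ sets. □

For $k=2$, the guarantee is $t=\lceil3s/2\rceil$.

**REMARK 1.** Line 6 is a set covering problem with only $n$ columns, so it can be passed to a MIP solver, as in the heuristics of Zhang et al. Solving it greedily gives at most $k(1+\ln n)$ $t$-clubs in time polynomial in both $n$ and $k$.

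### 3.2. Algorithm for partitioning into $s$-cliques

For $s$-cliques, the saving can be made of order $s/k$. Let $k\ge2$, let $h\ge1$ be an integer that controls the precision, and set
$$g=\left\lfloor\frac s{k-1}\right\rfloor,\qquad t=2s-g+h-1,\qquad K=k\,(s/h+2)^k .$$
Two vertices are *far* if their distance exceeds $t$. We seek a $k$-coloring in which no far pair is monochromatic.

For the analysis, fix a partition of $V$ into $s$-cliques $S_1,\dots,S_k$, some of which may be empty. Let $c(v)$ be the index of the class containing $v$. Let $f(v)$ be an index $j\ne c(v)$ that maximizes $\mathrm{dist}(v,S_j)$.

The *type* of $v$ records $c(v)$ and one value for each $j$. This value is $\lfloor\mathrm{dist}(v,S_j)/h\rfloor$ if $\mathrm{dist}(v,S_j)\le s$, and $\infty$ otherwise. There are at most $K$ types. Pick one representative of each type that occurs, let $X_i$ be the set of representatives in $S_i$, and define
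$$W_i=\{v\in V\mid \mathrm{dist}(v,a)\le s\ \text{ for all }a\in X_i\}. \tag{2}$$
Then $S_i\subseteq W_i$. The sets $W_i$ may contain far pairs, but those that matter are rigid in the following sense.

**LEMMA 3.** *If $x$ and $y$ are far and $y\in W_{c(x)}$, then $f(x)=c(y)$ and $f(y)=c(x)$.*

*Proof of Lemma 3.* Let $a$ be the representative of the type of $x$. Since $y\in W_{c(x)}$, there is a path $a=v_0,v_1,\dots,v_\ell=y$ with $\ell\le s$. As $x$ and $a$ have the same type,
$$v_p\in S_j\quad\Longrightarrow\quad\mathrm{dist}(x,S_j)\le p+h-1. \tag{3}$$
If $v_p$ and $v_q$ lie in the same class, with $p\le q$, then
$$t<\mathrm{dist}(x,y)\le(p+h-1)+s+(s-q),$$
so $q-p<g$. Each class therefore contains at most $g$ vertices of the path. Since $(k-2)g<s-g+1$, any $s-g+1$ vertices of the path meet at least $k-1$ classes.

Because $x$ and $y$ are far, they lie in different classes, and
$$\mathrm{dist}(x,S_{c(y)})>s-g+h-1,\qquad\mathrm{dist}(y,S_{c(x)})>s-g+h-1. \tag{4}$$
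By (3) and (4), we have $\ell>s-g$, and the vertices $v_0,\dots,v_{s-g}$ avoid $S_{c(y)}$. They must then meet every other class. By (3), all those classes are within $s-g+h-1$ of $x$. Hence $S_{c(y)}$ is the unique class farthest from $x$.

Similarly, (4) shows that the last $s-g+1$ vertices of the path avoid $S_{c(x)}$. They meet every other class, so all those classes are within $s-g$ of $y$. Hence $S_{c(x)}$ is the unique class farthest from $y$. □

For $i\ne j$, define an *$(i,j)$-pair* to be a pair of disjoint sets $A\subseteq W_i$ and $A'\subseteq W_j$ that obeys two rules:

- every vertex of $W_i$ that is far from a vertex of $A$ belongs to $A'$;
- every vertex of $W_j$ that is far from a vertex of $A'$ belongs to $A$.

Such a pair plays the role of an autarky in satisfiability (Monien and Speckenmeyer 1985). Coloring $A$ with $i$ and $A'$ with $j$ places no further restriction on the other vertices.

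We can search for an $(i,j)$-pair with a given vertex $x$ in $A$ by propagation, as in the 2-SAT algorithm of Even et al. (1976). Start from $(\{x\},\emptyset)$ and apply the two rules until nothing changes. The result is contained, part by part, in every $(i,j)$-pair with $x\in A$. So it is an $(i,j)$-pair whenever one exists.

---
**Algorithm 2** Partition-Into-Few-Cliques$(G,s,k,h)$

1. **for** all disjoint $X_1,\dots,X_k\subseteq V$ of total size at most $K$ **do**
2. &emsp; compute $W_1,\dots,W_k$ by (2)
3. &emsp; for every $x\in V$, search over $i\ne j$ for an $(i,j)$-pair with $x\in A$
4. &emsp; **if** a pair is found for every $x$ **then**
5. &emsp;&emsp; list these pairs in any order
6. &emsp;&emsp; color each vertex by the first pair containing it ($i$ in $A$, $j$ in $A'$)
7. &emsp;&emsp; **return** the color classes
---

**THEOREM 2.** *Fix $k\ge2$. If $G$ can be partitioned into at most $k$ $s$-cliques, then Algorithm 2 returns, in time $n^{O(K)}$, a partition into at most $k$ $t$-cliques. In particular, polynomial time suffices for*

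1. *$t=2s-\lfloor s/(k-1)\rfloor$, when $s$ is fixed;*
2. *$t\le(2-\frac1{k-1}+\eta)s+1$, when $\eta>0$ is fixed and $s$ is part of the input.*

*Proof of Theorem 2.* Consider the iteration in which the $X_i$ are the sets of representatives. By Lemma 3, for all $i\ne j$, the sets
$$A=\{v\mid c(v)=i,\ f(v)=j\},\qquad A'=\{v\mid c(v)=j,\ f(v)=i\}$$
form an $(i,j)$-pair. Every vertex lies in one such set $A$, so the test in line 4 succeeds.

Next consider any iteration in which the test succeeds. Suppose that far vertices $v$ and $w$ both receive color $i$, and that the pair used for $v$ comes no later than the pair used for $w$. By symmetry, we may write the former as an $(i,j)$-pair $(A,A')$ with $v\in A$. Since $w$ received color $i$, it belongs to $W_i$, so the first rule gives $w\in A'$. Then this same pair is the first to contain $w$, and $w$ receives color $j\ne i$. This contradiction shows that every color class is a $t$-clique.

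There are at most $(kn+1)^K$ iterations, each taking polynomial time. The two special cases follow from $h=1$ and $h=\lceil\eta s\rceil$. □

## 4. Approximation Hardness

### 4.1. A graph of sparse vectors

Our reductions must join many pairs of vertices by paths of length $s$. The new path vertices must then be joined to one another, and the process has to close up at polynomial size. We arrange this by describing each vertex by its closeness to a few base points. The idea of representing new points by distance data is familiar from injective hulls (Isbell 1964) and the metric extensions of Katětov (1988).

Let $\Omega$ be a finite set, and let $1\le M\le s$ be integers. Let $w(a,b)\le s$ be a symmetric bound, given for all distinct $a,b\in\Omega$. A vector $\sigma\in\{0,\dots,M\}^\Omega$ is *admissible* if

- **(A1)** $\sigma(a)+\sigma(b)\le w(a,b)$ whenever $a\ne b$ and both entries are positive;
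- **(A2)** for each $j=1,\dots,s$, at most $s+1-j$ entries are at least $j$.

Let $R$ be the graph on the admissible vectors in which distinct vectors are adjacent if they differ by at most 1 in every entry. By (A2), $R$ has at most $(s|\Omega|+1)^s$ vertices, so it can be built in polynomial time for fixed $s$. Let $e_a$ be the admissible vector with entry $M$ at $a$ and zeros elsewhere.

**LEMMA 4.** *Let $\sigma,\sigma'$ be admissible. Suppose that $\sigma(a)+\sigma'(b)\le s+w(a,b)$ whenever $a\ne b$, $\sigma(a)>0$ and $\sigma'(b)>0$. Then the vectors*
$$\sigma_i=\max\{\sigma-i,\ \sigma'-(s-i),\ 0\},\qquad i=0,\dots,s, \tag{5}$$
*with operations taken entrywise, are admissible. They give a walk of length at most $s$ from $\sigma$ to $\sigma'$ in $R$.*

*Proof of Lemma 4.* We have $\sigma_0=\sigma$ and $\sigma_s=\sigma'$, and consecutive vectors are equal or differ by at most 1 in every entry. Each positive entry of $\sigma_i$ is inherited from $\sigma$ or from $\sigma'$.

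Two entries inherited from the same vector satisfy (A1). Two entries inherited from different vectors have sum $\sigma(a)+\sigma'(b)-s\le w(a,b)$.

For (A2), we may assume by symmetry that $s/2\le i<s$. An entry inherited from $\sigma$ exceeded $s/2$ there. By (A1) and $w\le s$, there is at most one such entry. An entry of size at least $j$ inherited from $\sigma'$ was at least $j+1$ there, and there are at most $s-j$ of those. □

### 4.2. Approximation hardness for partitioning into $s$-clubs

We build clubs in which the presence of two sibling vertices of a binary tree forces the presence of their parent. Membership then propagates from the leaves to the roots, where the two clubs compete for vertices.

**THEOREM 3.** *Fix $k\ge2$ and $s\ge2$. It is NP-hard to distinguish graphs with $\mathrm{cl}_s(G)\le k$ from graphs with $\mathrm{cl}_{2s-2}(G)>k$. This holds even when a cover of $G$ by $k$ $s$-clubs is given.*

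*Proof of Theorem 3.* It suffices to treat $k=2$, since we can add $k-2$ isolated vertices. Take a set splitting instance $(Z,\mathcal C)$. We may assume that $\mathcal C$ is a nonempty family of nonempty sets with union $Z$.

Let $\Gamma$ be a forest containing, for each $C\in\mathcal C$, a complete binary tree of depth $s$ with root $r_C$. Build $R$ with
$$\Omega=V(\Gamma),\qquad M=s,\qquad w(a,b)=\min\{s,\ \mathrm{dist}_\Gamma(a,b)-1\}.$$
Identify each $a\in\Omega$ with $e_a$, and add the edges of $\Gamma$ to $R$. Call the result $R^+$. Since $s\ge2$, no two roots are adjacent in $R^+$.

*Step 1: $R^+$ has diameter at most $s$.* Let $\sigma,\sigma'$ be admissible. If Lemma 4 does not apply, then some $a\ne b$ with $\sigma(a),\sigma'(b)>0$ satisfy $\sigma(a)+\sigma'(b)>s+w(a,b)$. The left side is at most $2s$, so $w(a,b)<s$ and
$$\sigma(a)+\sigma'(b)\ge s+\mathrm{dist}_\Gamma(a,b).$$

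Starting from $\sigma$, repeatedly raise entry $a$ by 1 and lower every other positive entry by 1. This preserves (A1). It preserves (A2) because an entry of size at least $j$ is either entry $a$ or was previously at least $j+1$. By (A1), we reach $e_a$ after $s-\sigma(a)$ steps. In the same way, $\sigma'$ reaches $e_b$. Hence
$$\mathrm{dist}_{R^+}(\sigma,\sigma')\le(s-\sigma(a))+\mathrm{dist}_\Gamma(a,b)+(s-\sigma'(b))\le s.$$

*Step 2: every leaf $\ell$ is at distance at least $s$ from every root in $R^+$.* Consider $\max_a\{\sigma(a)-\mathrm{dist}_\Gamma(a,\ell)\}$ as a function of $\sigma$. It changes by at most 1 along each edge of $R$. At a forest vertex $b$ it equals $\max\{s-\mathrm{dist}_\Gamma(b,\ell),0\}$, so it also changes by at most 1 along each edge of $\Gamma$. It equals $s$ at $\ell$ and $0$ at every root.

*Step 3: the graph $G$.* Take two disjoint copies of $R^+$ and delete their roots, leaving vertex sets $V_1$ and $V_2$. Add $Z$ as a set of new vertices. For every $C\in\mathcal C$, join each $z\in C$ to all former neighbors of $r_C$ in both copies.

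If $Z'\subseteq Z$ meets every member of $\mathcal C$, then $V_i\cup Z'$ is an $s$-club. To see this, let each $z\in Z'$ stand for a root $r_C$ with $z\in C$. Take a shortest path in $R^+$ between the vertices concerned, and replace each interior root $r_C$ by an element of $C\cap Z'$. Two elements that stand for the same root have a common neighbor, so they too are within distance $s$.

Thus $V_1\cup Z$ and $V_2\cup Z$ always cover $G$ by two $s$-clubs. If $(Z_1,Z_2)$ splits $\mathcal C$, then $V_1\cup Z_1$ and $V_2\cup Z_2$ partition $G$ into two $s$-clubs.

*Step 4: siblings force their parent.* Let $x,y\in V_1$ be the children of a forest vertex $v$. Put $Q=\{v\}\subseteq V_1$ if $v$ is not a root, and $Q=C$ if $v=r_C$. We claim that
$$\mathrm{dist}_{G-Q}(x,y)\ge2s-1. \tag{6}$$

Let $\Gamma_x$ be the subtree rooted at $x$, and define on $R^+$ the function
$$p_x(\sigma)=\max_{a\in V(\Gamma_x)}\{\sigma(a)-\mathrm{dist}_\Gamma(a,v)\}.$$
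At a forest vertex $b$, it equals $s-\mathrm{dist}_\Gamma(b,v)$ if $b$ is in $\Gamma_x$, and $-1$ otherwise. In particular, $p_x(x)=s-1$, while $p_x=-1$ at $y$ and at every root. The function changes by at most 1 along every edge of $R^+$ except $xv$.

Use this function on $V_1$, and set $p_x=-1$ on $Z\cup V_2$. An edge between $Z\setminus Q$ and $V_1$ arises from an edge of $R^+$ at a root other than $v$. So $p_x$ changes by at most 1 along every edge of $G-Q$. Define $p_y$ in the same way.

No vertex has both $p_x\ge0$ and $p_y\ge0$. Otherwise, some $a$ in $\Gamma_x$ and $b$ in $\Gamma_y$ would have positive entries with
$$\sigma(a)+\sigma(b)\ge\mathrm{dist}_\Gamma(a,v)+\mathrm{dist}_\Gamma(b,v)=\mathrm{dist}_\Gamma(a,b),$$
contrary to (A1).

Now follow a path from $x$ to $y$ in $G-Q$. It has length at least $s$, because $p_x(y)=-1$. After $s-1$ steps we still have $p_x\ge0$, and hence $p_y\le-1$. At least $s$ further steps are needed to reach $p_y(y)=s-1$. This proves (6). The same holds in $V_2$.

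*Step 5: recovering a splitting.* Suppose that $G$ is partitioned into at most two $(2s-2)$-clubs. Every path from $V_1$ to $V_2$ meets $Z$. By Step 2, every leaf in $V_1$ is therefore at distance at least $2s$ from every leaf in $V_2$. So there are exactly two clubs $T_1,T_2$, and we may label them so that $T_i$ contains all leaves in $V_i$.

By (6), if $T_i$ contains two siblings in $V_i$, then it meets the corresponding set $Q$. Working upward from the leaves, $T_i$ contains every forest vertex in $V_i$, and then meets every $C\in\mathcal C$. As $T_1$ and $T_2$ are disjoint, $(T_1\cap Z,\,T_2\cap Z)$ splits $\mathcal C$. □

For any $\rho<2$ and any additive constant, a sufficiently large fixed $s$ puts $\rho s+O(1)$ below $2s-2$. Together with Lemma 1, this shows that the partitioning threshold is exactly 2 unless P = NP.

**REMARK 2.** Applying the construction to a family that cannot be split gives, for every $s\ge2$, a connected graph with $\overline{\mathrm{cl}}_s(G)\le2$ and $\mathrm{cl}_{2s-2}(G)>2$. Regardless of running time, making two clubs disjoint can force their diameter to nearly double.

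### 4.3. Approximation hardness for covering and for $s$-cliques

One reduction handles both remaining problems. Its positive instances are covered by clubs, while its negative instances cannot be covered even by $t$-cliques.

**THEOREM 4.** *Fix a positive even integer $g$, and suppose that either*

- *(a) $k=3$ and $s=2g$; or*
- *(b) $(q,k)$ is a hard pair with $q<k$, and $s=(2L+1)g$ for $L=\lfloor(k-1)/q\rfloor$.*

*Then it is NP-hard to distinguish graphs that can be covered by $k$ $s$-clubs from graphs that cannot be covered by $k$ $(2s-g-1)$-cliques.*

*Proof of Theorem 4.* Set $q=3$ in case (a). Let $F$ be a graph that is either $q$-colorable or not $k$-colorable. Build $R$ with $\Omega=V(F)$ and $M=s-g/2$, taking $w=0$ on the edges of $F$ and $w=s-g$ on all other pairs. The support of an admissible vector is then independent in $F$. Obtain $G$ from $R$ by deleting each edge $\sigma\sigma'$ for which the union of the two supports is not independent.

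Suppose that $ab\in E(F)$, and consider a path from $e_a$ to $e_b$ of length at most $2M-1$. Its length is at least $M$. Entry $a$ is positive after $M-1$ steps, and entry $b$ is positive after $M$ steps. The edge between these two vertices was deleted, so $\mathrm{dist}_G(e_a,e_b)\ge2M=2s-g$. A cover of $G$ by $k$ $(2s-g-1)$-cliques would therefore give a proper $k$-coloring of $F$.

Now suppose that $F$ is $q$-colorable. Call $\kappa:\Omega\to\mathbb Z_{\ge0}$ a *cap* if $\kappa(a)+\kappa(b)\le s$ for all $ab\in E(F)$. We show that the admissible vectors $\sigma\le\kappa$ form an $s$-club of $G$.

Any two such vectors $\sigma,\sigma'$ satisfy the hypothesis of Lemma 4. For edges of $F$ this follows from the cap condition, and for other pairs it follows from $2M=s+(s-g)$. The walk (5) stays below $\kappa$. To see that it avoids the deleted edges, suppose that $\sigma_i(a)>0$ and $\sigma_{i+1}(b)>0$ for some $ab\in E(F)$. By (A1), these entries are inherited from different ends of the walk. Then $\sigma(a)+\sigma'(b)>s$ or $\sigma'(a)+\sigma(b)>s$, which violates the cap condition.

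It remains to find at most $k$ caps such that every admissible vector lies below one of them. For a color class $I$ of $F$ and an integer $x$ with $s/2\le x\le M$, let $\kappa_{I,x}$ equal $x$ on $I$ and $s-x$ elsewhere. This is a cap because $I$ is independent. Let $\sigma$ be admissible, with a largest entry at $a$, and let $I$ be the color class of $a$.

In case (a), use the three caps with $x=M$. Every other positive entry of $\sigma$ is at most $\min\{\sigma(a),g-\sigma(a)\}\le g/2=s-M$. So $\sigma\le\kappa_{I,M}$.

In case (b), use the constant cap $s/2$ and, for every color class, the caps with
$$x\in\{s/2+g,\ s/2+2g,\ \dots,\ s/2+Lg=M\}.$$
There are at most $qL+1\le k$ caps. If $\sigma(a)\le s/2$, the constant cap applies. Otherwise, choose $x$ with $x-g<\sigma(a)\le x$. Every other positive entry is at most $s-g-\sigma(a)<s-x$, so $\sigma\le\kappa_{I,x}$. □

**COROLLARY 1.** *Unless P = NP, the thresholds for $s$-cliques and for $s$-club covering are at least $3/2$ for $k=3$, at least $5/3$ for $k=4$, and at least $2-O(\log k/k)$ for $k\ge5$.*

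*Proof of Corollary 1.* Let $g$ grow in Theorem 4. Case (a) gives $3/2$, and case (b) gives $2-1/(2L+1)$. For $k=4$, take $q=3$, so that $L=1$. For $k\ge5$, take the least $q$ with $\binom q{\lfloor q/2\rfloor}>k$. Then $4\le q<k$ and $q=O(\log k)$, so $L=\Omega(k/\log k)$. □

For $s$-cliques, the bounds match to the last unit in two infinite families: $k=3$ with $4\mid s$, and $k=4$ with $6\mid s$. For each such fixed $s$, diameter $2s-s/(k-1)$ can be reached in polynomial time by Theorem 2, and reaching one less is NP-hard by Theorem 4.

## 5. Conclusion and Future Work

With a fixed number of clusters, covering and partitioning have different approximability. Covering with clubs admits a ratio below 2 for every $k$. Unless P = NP, partitioning into clubs admits none for any $k\ge2$. For $s$-cliques, the threshold is $3/2$ for three clusters, $5/3$ for four, and $2-\tilde\Theta(1/k)$ in general, under the same assumption.

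We have not determined the threshold for covering. Is the best saving below 2 polynomial or exponential in $1/k$, and is $3/2$ optimal for two clubs? For partitioning, Lemma 1 and Theorem 3 leave open the single value $t=2s-1$. For $s$-cliques, hardness of the pairs $(3,k)$ for all $k$ would remove the logarithmic gap through Theorem 4, but the leading constant would still be unknown. Finally, we have not tested the algorithms. Algorithm 2 is mainly of theoretical interest, whereas the small covering model in Algorithm 1 may be worth trying on benchmark networks.

## References

Dondi R, Mauri G, Sikora F, Zoppis I (2019) Covering a graph with clubs. *Journal of Graph Algorithms and Applications* 23(2). Preprint arXiv:1806.01119.

Even S, Itai A, Shamir A (1976) On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5(4):691–703.

Fleischmann H, Karlov K, Karthik CS, Padaki A, Zharkov S (2023) Inapproximability of maximum diameter clustering for few clusters. arXiv:2312.02097.

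Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38:293–306.

Hochbaum DS, Shmoys DB (1986) A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3):533–550.

Isbell JR (1964) Six theorems about injective metric spaces. *Commentarii Mathematici Helvetici* 39:65–76.

Jin C, Kirkpatrick Y, Vassilevska Williams V, Wein N (2025) Beyond 2-approximation for $k$-center in graphs. arXiv:2503.09468.

Katětov M (1988) On universal metric spaces. *General Topology and its Relations to Modern Analysis and Algebra VI*, 323–330.

Khanna S, Linial N, Safra S (2000) On the hardness of approximating the chromatic number. *Combinatorica* 20(3):393–415.

Lovász L (1973) Coverings and colorings of hypergraphs. *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

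Monien B, Speckenmeyer E (1985) Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10(3):287–295.

Monti A, Sinaimeri B (2024) Disjoint covering of bipartite graphs with $s$-clubs. arXiv:2409.14783.

Wrochna M, Živný S (2020) Improved hardness for $H$-colourings of $G$-colourable graphs. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1426–1435.

Zhang J, Silveira L, Validi H, Smith L, Buchanan A, Hicks IV. Partitioning a graph into low-diameter clusters. Manuscript.
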